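# Functional Relations applied to Clause Fitting: a Dichotomy for Total Modes on Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

A functional relation states that some arguments of a predicate, called a *mode*, determine the others. We classify the declarations of modes under which a non-recursive functional clause of unbounded depth can be fitted to examples efficiently. The background knowledge is finite and part of the input, and its modes are total. For a fixed finite set of declarations, the problem is polynomial in two situations. In the first, every argument of every background predicate belongs to some mode. In the second, the modes of one predicate define a graph whose fractional chromatic number exceeds their size. The clause is then returned in folded form, with auxiliary predicates. In every other situation the problem is PSPACE-hard.

Both positive cases rest on one algorithm. It decides subpower membership in polynomial time, the algebra being part of the input, when the operations have bounded arity and either are the components of bijections $A^r\to A^r$ or include a Mal'tsev operation. The first case extends Sims' algorithm from permutations to reversible gates whose outputs may be copied and erased.

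## 1 Introduction

### 1.1 Motivations

The ITOU system of [Rouveirol 92] flattens its examples, saturates them with background knowledge, and truncates their least general generalisation (lgg). One of its means of control is the *functional relation* bias. The user declares which arguments of a predicate determine the others, possibly in several ways: any two arguments of $plus(X,Y,Z)$ determine the third. A marking test then keeps the clauses in which the inputs of the head determine its outputs. Rouveirol's paper ends by asking which programs are learnable under a given set of constraints.

The obstacle is size. Over $q$ constants, the lgg of $k$ saturated examples can have $q^k$ variables. GOLEM avoids this by bounding the depth of variables [Muggleton and Feng 92]. Without such a bound, fitting a determinate clause is PSPACE-hard [Kietz 93]. These results do not exploit the possibility of declaring several modes for one predicate.

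We show that several modes can replace the depth bound, and we determine for which declarations this happens. We consider one non-recursive clause at a time, a finite background, and *total* modes, for which every input has exactly one output.

Section 2 states the dichotomy and reduces its positive part to two algebraic theorems. Section 3 shows how information read from a value can be written back into another. Section 4 uses this to represent the saturation by a few orbits of permutation groups. Section 5 discusses related works. The longer proofs are in the annex.

### 1.2 Notations

An *algebra* is a finite set with finitely many operations of positive arity, given by tables. Operations act on tuples coordinate by coordinate. A subscript selects a coordinate of a tuple or of a coordinatewise map. The set of tuples obtained from $g^1,\dots,g^n$ by applying operations is $\mathrm{Sg}(g^1,\dots,g^n)$. Deciding whether it contains a given tuple is the *subpower membership problem*.

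A *polynomial* is a term with parameters. A *translation* is a unary map obtained from an operation by fixing all its arguments but one. A *chain* is a composition, possibly empty, of translations. A *congruence* is an equivalence relation preserved by translations. It is *minimal* if it is minimal among the congruences other than equality.

A *folded term* in $n$ inputs is a list of definitions. Each defines a function of these inputs and of at most three further arguments, by a circuit over the operations and the earlier functions. The $n$ inputs are passed unchanged in every call. Flattening the list gives a non-recursive program, and unfolding it gives an ordinary term. On given inputs it is evaluated in polynomial time by tabulating the functions in order.

We use the following result [Sims 70], [Furst et al. 80]. Given generators of a subgroup $H$ of $\mathrm{Sym}(U_1)\times\dots\times\mathrm{Sym}(U_k)$, one can test membership in $H$ in polynomial time. One can also decide in polynomial time whether an element of $H$ maps one given tuple to another, and find it as a straight-line program in the generators.

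## 2 Functional relations

### 2.1 The fitting problem

**Definition 1:** A *declaration* consists of an arity and a nonempty family of sets of argument positions, called *modes*, all of the same size $s\ge1$. A relation *obeys* it if, for each mode, every choice of values at the positions of that mode extends to exactly one tuple of the relation.

Let $\Delta$ be a finite set of declarations. A *$\Delta$-background* is a finite domain with finitely many relations, listed as ground facts. Each relation is labelled with a declaration of $\Delta$ that it obeys, and each declaration is used at least once.

Modes of different sizes could only be obeyed on a domain with at most one element.

**Definition 2:** Let a target predicate be given with one or more nonempty modes, which need not be total or of equal size. Consider a clause with the target in its head, background predicates in its body, and only variables as arguments. Mark the head variables at the positions of a target mode. Whenever the arguments of a body literal are marked throughout one of its modes, mark its other arguments. The clause is *functional* if, for every target mode, all its variables become marked.

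The problem $\mathrm{FIT}(\Delta)$ takes a $\Delta$-background, a target with its modes, and positive and negative ground examples. It asks whether some functional clause covers all the positive examples and no negative one.

### 2.2 The dichotomy

**Definition 3:** Let $V$ be the union of the modes of a declaration.

- The declaration is *reversible* if $V$ contains every position.
- It is *balanced* if there is a nonempty list of subsets of $V$, each meeting every mode exactly once, such that all positions of $V$ occur equally often in the list.

Join two positions of $V$ when they share a mode. The modes are cliques of size $s$, so this graph has fractional chromatic number at least $s$. Equality means that, for some $\ell$, each position can be given $\ell$ out of $s\ell$ colours, with disjoint sets on adjacent positions. The colour classes are then a list as above, and conversely. So a declaration is unbalanced exactly when this number exceeds $s$. For $s=2$, this says that the graph has an odd cycle.

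**Theorem 1:** Let $\Delta$ be a fixed finite set of declarations.

1. If every declaration of $\Delta$ is reversible, or if some declaration is unbalanced, then $\mathrm{FIT}(\Delta)$ is solvable in polynomial time. When a solution exists, one is found in folded form.
2. Otherwise $\mathrm{FIT}(\Delta)$ is PSPACE-hard, even without negative examples. It is EXPTIME-complete if, in addition, some irreversible declaration has modes of size at least two.

Here are some instances.

| Background predicates | Fitting |
|---|---|
| $R(X,Y)$ with mode $X$ | PSPACE-hard |
| $R(X,Y)$ with modes $X$ and $Y$ | polynomial |
| $R(X,Y,Z)$ with mode $XY$ | EXPTIME-complete |
| $R(X,Y,Z)$ with modes $XY$ and $XZ$ | polynomial |
| both of the two preceding kinds | EXPTIME-complete |
| $R(X,Y,Z,W)$ with modes $XY$ and $ZW$ | polynomial |
| one predicate with the three modes of $plus$, and any other declared predicates | polynomial |

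Folding cannot be avoided. Take one bijection whose cycles have as lengths the first few primes, with product $N$. Examples of its $\lfloor N/2\rfloor$-th power require at least $\lfloor N/2\rfloor$ literals in an unfolded clause, which is superpolynomial in the size of the domain.

Totality cannot be dropped either. With partial bijections, fitting contains the intersection problem for inverse automata, which is PSPACE-complete [Birget et al. 00].

### 2.3 From clauses to generated tuples

A background defines an algebra. For each relation, mode and position, take the operation that computes the value at this position from the values at the mode. Write the $k$ positive examples as the rows of a table. Each column is then a $k$-tuple, as is each variable of the lgg.

**Lemma 1:** An instance of $\mathrm{FIT}(\Delta)$ has a solution iff both conditions below hold.

- (a) For each target mode, every column is generated by the columns of that mode.
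- (b) For each negative example, the columns extended by this example generate two tuples that differ in the last coordinate only.

A solution is obtained by flattening terms that witness these conditions.

**Definition 4:** A *gate* is a bijection $\pi:A^r\to A^r$, and its components $\pi^1,\dots,\pi^r$ are operations on $A$. An algebra is *reversible* if its operations are the components of a given set of gates closed under inversion. It is *Mal'tsev* if one of its operations satisfies $m(x,y,y)=x=m(y,y,x)$.

Both properties pass to subalgebras and quotients. The inverse of a gate is one of its powers, so adding inverses does not change the generated tuples.

**Theorem 2:** Fix a bound on the arities. There is a polynomial time algorithm which, given a reversible or Mal'tsev algebra $A$ and tuples $g^1,\dots,g^n,b\in A^k$ with $n\ge1$, decides whether $b\in\mathrm{Sg}(g^1,\dots,g^n)$. If so, it returns a folded term producing $b$.

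**Theorem 3:** A declaration is unbalanced iff the algebra of every finite relation obeying it has a term satisfying the Mal'tsev identities. For a fixed unbalanced declaration, such a term can be computed from the relation in polynomial time, in folded form.

## 3 Writing information back

In this section $D$ is a reversible or Mal'tsev algebra. A *pair* is an ordered pair of distinct elements. A chain *separates* a pair if the two images are distinct.

### 3.1 Sink classes

Draw an arc from a pair to its image under each translation that separates it. A *sink class* is a strongly connected component that no arc leaves. We use three facts.

1. Every pair is mapped into a sink class by some chain. A chain that separates a pair of a sink class keeps it in that class.
2. If $S$ is a sink class, so is the set $S^{-1}$ of reversed pairs.
3. If $S$ lies in a minimal congruence $\mu$, the edges $S\cup S^{-1}$ connect each class of $\mu$. Indeed, the equivalence they generate is preserved by translations, so it equals $\mu$.

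**Definition 5:** A sink class $S$ of a reversible algebra is *clean* if the following holds for every gate. When two input tuples differ in exactly one position, and form there a pair of $S$, their outputs differ in exactly one position.

A gate only carries a clean difference from one place to another. A difference that can be copied turns out to be usable as a control for changing other values.

### 3.2 Moves and replacements

A *move* is a polynomial $t(x,y,z)$ for which $t(x,y,y)=x$ follows from the gate identities, or from the Mal'tsev identities, whatever the values of the parameters.

**Lemma 2:** Let $\mu$ be a minimal congruence of $D$. Suppose that $D$ is Mal'tsev, or is reversible with no clean sink class inside $\mu$. For any pairs $(a,b)$ and $(\alpha,\beta)$ in $\mu$, one can compute in polynomial time a circuit for a move $t$ with $t(\alpha,a,b)=\beta$. If the two pairs lie in the same sink class, $z$ occurs only once in $t$.

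The next lemma holds whether or not there is a clean class. Think of $\rho(x)$ as a piece read from $x$, and of $J(x,v)$ as $x$ with this piece replaced by $v$.

**Lemma 3:** Let $\mu$ be a minimal congruence of $D$. Its classes carry an integer distance $d\le|D|$ with the following property. Given a chain $\rho$ that separates a pair $(\alpha,\beta)\in\mu$, one can compute in polynomial time a circuit for a polynomial $J(x,v)$ such that:

- (i) $J(x,\rho(x))=x$ follows from the gate or Mal'tsev identities, whatever the values of the parameters;
- (ii) $J(\alpha,\rho(\beta))$ lies in the class of $\beta$ and is strictly closer to $\beta$ than $\alpha$ is;
- (iii) if $(\alpha,\beta)$ lies in a sink class, then $J(\alpha,\rho(\beta))=\beta$ and $v$ occurs only once in $J$.

## 4 Saturation by groups

We now describe the algorithm of Theorem 2. Let $q=|A|$, and let $s\ge3$ bound the arities.

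### 4.1 Preparation

Consider a coordinate, and let $D$ be the subalgebra generated by the entries of $g^1,\dots,g^n$ there. Reject if the entry of $b$ is outside $D$. Compute a maximal chain of congruences $\theta_0\supset\dots\supset\theta_h$ of $D$, from the total relation to equality. This is polynomial, since a minimal congruence is generated by one pair and we can repeat in the quotient. Replace the coordinate by $h$ successive coordinates $D/\theta_1,\dots,D/\theta_h$.

Do this for every coordinate. Call the resulting algebras $A_1,\dots,A_k$, and let $B$ be the generated set. Each $A_j$ comes with a minimal congruence $\mu_j$, of the form $\theta_{l-1}/\theta_l$, and:

> $(*)$ If two tuples of $B\cup\{b\}$ agree before coordinate $j$, their entries at $j$ are related by $\mu_j$.

For every two coordinates, compute the projection of $B$ on them by closure, keeping one full tuple for each element of the projection. These tuples and the generators are the *seeds*.

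A *$B$-chain* is a chain with parameters in $B$, and a *seed chain* is one whose parameters are seeds. Both act coordinatewise and map $B$ into $B$. On any two coordinates, a $B$-chain agrees with some seed chain.

We apply Lemma 3 to $A_j$ and $\mu_j$, replacing each new parameter by a seed with that entry at $j$. Identity (i) then holds in every coordinate.

### 4.2 Pieces and their groups

Fix a coordinate $j$, a sink class $S\subseteq\mu_j$, and a pair $(a,a')\in S$. The following objects are built for every such $j$ and $S$.

**Lemma 4:** One can compute in polynomial time a seed chain $e$ such that $e_j$ fixes $a$ and $a'$, and every $B$-chain that separates $(a,a')$ at $j$ is injective on each set $U_i=e_i(A_i)$.

**Proof:** Start with the empty chain. Suppose that some $B$-chain separates $(a,a')$ at $j$ and merges two elements of some $U_i$. Then a seed chain $\gamma$ does so too, and it is found by a graph search in $A_j^2\times A_i^2$. Choose a seed chain $\kappa$ that maps $(\gamma_j(a),\gamma_j(a'))$ back to $(a,a')$, and replace $e$ by $\kappa\gamma e$. The sum $\sum_i|U_i|$ decreases, so there are at most $kq$ rounds. □

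For $p\in S$, let $\rho_p$ be a seed chain that maps $p$ to $(a,a')$ at $j$, followed by $e$. Let $J_p$ be given by Lemma 3 for $\rho_p$ and $p$. The *$S$-pieces* of a tuple $x$ are the tuples $\rho_p(x)$, for those $p\in S$ whose first entry is $x_j$.

**Definition 6:** A *step* of $S$ is a triple $(x,\tau,p)$, where $x\in B$, the pair $p\in S$ has first entry $x_j$, and $\tau$ is a translation with parameters in $B$ that separates $p$ at $j$. With $p'=\tau_j(p)$, its *map* is
$$\sigma(v)=\rho_{p'}\big(\tau(J_p(x,v))\big).$$

**Lemma 5:** The map of a step is a $B$-chain that permutes each $U_i$, and $\sigma(\rho_p(x))=\rho_{p'}(\tau(x))$.

**Proof:** By Lemma 3, $v\mapsto J_p(x,v)$ is a $B$-chain that maps $(a,a')$ to $p$ at $j$. Hence $\sigma$ is a $B$-chain fixing $a$ and $a'$ at $j$. By Lemma 4 it is injective on each $U_i$. It takes its values in $U_i$ because it ends with $e$. The equation follows from Lemma 3(i). □

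The algorithm stores the maps of some steps. Those of $S$ generate a subgroup $H_S$ of $\prod_i\mathrm{Sym}(U_i)$. Let $Z_S$ be the union of the $H_S$-orbits of the $S$-pieces of the seeds. Then $Z_S\subseteq B$, and membership in $Z_S$ is decidable in polynomial time.

### 4.3 Rebuilding a tuple from pieces

To each $j$ and each pair $(\alpha,\beta)\in\mu_j$ we attach three objects $S,\rho,K$. Choose a seed chain $\gamma$ that maps $(\beta,\alpha)$ at $j$ to a pair $p$ of a sink class $S$. Put $\rho=\rho_p\gamma$. Let $K$ be given by Lemma 3 for $\rho$ and $(\alpha,\beta)$.

**Algorithm 1:** Rebuilding algorithm

```
PROCEDURE rebuild(x: a tuple of B, or the tuple b)
    y := the first generator
    while y ≠ x do
        j := the first coordinate where y and x differ
        take S, ρ, K attached to j and (y_j, x_j)
        if ρ(x) is not in Z_S then return no endif
        y := K(y, ρ(x))
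    endwhile
    return yes
endproc
```

The tuple $y$ stays in $B$, so $(*)$ applies and a positive answer is correct. By Lemma 3, an iteration preserves the coordinates before $j$ and brings $y_j$ closer to $x_j$. There are therefore at most $kq$ iterations.

### 4.4 Finding the missing steps

There can be exponentially many steps. We search them with a machine that has $2s$ registers, each holding a tuple, initially $g^1$. A command assigns to one register either a constant or the value of a function on some registers.

- The constants are the seeds and their pieces.
- The functions are the operations, the polynomials $K$, and the stored maps.

All registers always hold elements of $B$. A configuration *holds* a step $(x,\tau,p)$ if $x$ and the parameters of $\tau$ are in its registers.

**Algorithm 2:** Membership algorithm

```
PROCEDURE member(A, generators, b)
    build the objects of sections 4.1 to 4.3, with no stored map
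    while some reachable configuration holds a step of some S
          whose map acts on the sets U_i as an element outside H_S do
        store that map
    endwhile
    return rebuild(b)
endproc
```

The test of this loop does not require listing the reachable configurations. It only requires the group that their steps generate.

**Lemma 6:** Let finite sets $\Omega_i$ and $U_i$, maps $\varphi_i:\Omega_i\to\mathrm{Sym}(U_i)$, a tuple $\omega\in\prod_i\Omega_i$, and a list of coordinatewise maps of $\prod_i\Omega_i$, called commands, be given by tables. One can compute in polynomial time a list $L$ of command sequences such that the elements $\varphi(w(\omega))$ for $w\in L$ generate the same group as these elements for all sequences $w$.

**Proof:** For a sequence $w$, regard $\varphi\circ w$ as an element of
$$W=\prod_i\mathrm{Sym}(U_i)^{\Omega_i},$$
with pointwise multiplication. This is a permutation group of degree $\sum_i|\Omega_i||U_i|$.

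Start with $L$ containing the empty sequence, and let $N$ be generated by the $\varphi\circ w$ for $w\in L$. While $\varphi\circ w\circ c\notin N$ for some $w\in L$ and some command $c$, add $w\circ c$ to $L$. Each addition at least doubles $N$, so there are at most $\log_2|W|$ additions.

The map $\psi\mapsto\psi\circ c$ is an endomorphism of $W$. At the end it sends the generators of $N$ into $N$, so it sends $N$ into $N$. Hence $N$ contains every $\varphi\circ w$. Evaluation at $\omega$ is a homomorphism, which gives the result. □

## 5 Related works

### 5.1 ITOU and determinate clauses

The declarations and the marking test come from [Rouveirol 92]. That paper asks only for uniqueness of outputs, checks only the outputs of the head, and also treats recursive clauses. The efficient methods of [Muggleton and Feng 92] and [Džeroski et al. 92] need a constant depth, and [Kietz 93] shows hardness without it. Theorem 1 allows any depth and any arity of the target. It concerns fitting, and makes no claim about the number of examples needed for prediction.

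### 5.2 Subpower membership

The problem is polynomial for permutations [Furst et al. 80], PSPACE-complete for unary maps [Kozen 77], and EXPTIME-complete for some fixed algebra [Kozik 08]. We know of no earlier result for arbitrary gates of width at least two. Such algebras need not have a Mal'tsev term, or even one of the cube terms studied in [Bulatov et al. 19].

Willard asked whether the problem is polynomial for every fixed algebra with a Mal'tsev term (see [Kompatscher 24]), and [Brady 22] records the question as open even for quasigroups. The problem was known to be in NP, and polynomial for nilpotent algebras of prime power order [Mayr 12]. It was also known to be polynomial in residually small varieties [Bulatov et al. 19] and for classes of 2-nilpotent algebras [Kompatscher 24], [Fioravanti et al. 26], [Wynne 26]. Theorem 2 gives a positive answer as a special case, with an exponent independent of the size of the algebra.

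The closest analogue of our classification is the hardness theorem of [Shriner 18] for linear Mal'tsev conditions. The identities that express modes are not linear.

### 5.3 Origin of the tools

Lemma 4 adapts the minimal sets of [Hobby and McKenzie 88], and the graph of pairs follows [Berman et al. 93]. The maps of steps are Schreier generators, and Lemma 6 is modelled on the computation of normal closures. Correcting one coordinate at a time is the method of [Sims 70] and [Bulatov and Dalmau 06]. Running a computation backwards from its saved outputs goes back to [Bennett 73]. The replacement used for clean classes is a view update with constant complement [Bancilhon and Spyratos 81]. The assembly of a Mal'tsev term from local ones follows [Horowitz 13].

## 6 Conclusion

On a finite background with total modes, the declarations alone decide whether functional clauses of unbounded depth can be fitted in polynomial time, unless P = PSPACE. It suffices that every argument can serve as an input, or that a single predicate is unbalanced, as $plus$ is. The algorithm never builds the lgg. It keeps polynomially many group orbits from which every marked variable can be rebuilt.

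One case of the classification is not sharp. When all declarations are balanced, some are irreversible, and all of those have modes of size one, we only place the problem between PSPACE-hard and EXPTIME. Recursive clauses and infinite backgrounds are not covered.

## ANNEX

### Proof of Lemma 1

Let a solution be given, and fix a target mode. The marking assigns to each variable a term in the head arguments of that mode. Every substitution satisfying the clause gives the variable the value of its term. This proves (a).

The clause covers a fact iff the substitution defined by these terms matches the head and satisfies every body literal. This is a finite conjunction of equations between terms in the head arguments. All the equations hold on the positive examples, and one fails on any given negative example. Its two sides give (b).

Conversely, (a) gives an equation expressing each head argument from each mode. Condition (b) gives, for each negative example, an equation that fails on it. All these equations hold on the positive examples. Flatten their terms into body literals, and identify the result variables of the two sides of each equation. The clause covers exactly the facts that satisfy the equations. From any target mode, the equations from (a) mark the whole head, and all other variables follow. □

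### Proof of Lemma 2

We first treat two pairs $(a,b)$ and $(\alpha,\beta)$ of one sink class $S\subseteq\mu$. If $D$ is Mal'tsev, take $t=m(x,\kappa(y),\kappa(z))$, where the chain $\kappa$ maps $(a,b)$ to $(\alpha,\beta)$. Now suppose that $D$ is reversible and $S$ is not clean. Put $q=|D|$.

**(1) One move.** There are a pair $(u,u')\in S$, a gate, and values for its other inputs, such that the outputs on $u$ and $u'$ differ in two positions $o$ and $o'$. Let $\tau_1$ be the translation that reads output $o$. Extend it to a chain $\lambda$ of length $h$ that maps $(u,u')$ to itself. Repeat $\lambda$ $q$ times, to obtain translations $\tau_1,\dots,\tau_{qh}$.

Run this chain on $u$, saving the whole output tuple $P^l$ of the gate at each stage $l$. Then run backwards from $v_{qh}=u'$ as follows. At stage $l$, put $v_l$ in place of the entry of $P^l$ that $\tau_l$ reads, and apply the inverse gate. Let $v_{l-1}$ be the entry at the input position of $\tau_l$.

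We claim that at some stage another entry differs from the corresponding parameter of $\tau_l$. Suppose not. Then, on input $v_{l-1}$, the gate of stage $l$ outputs $P^l$ with $v_l$ substituted. In particular $\lambda(v_{ih})=v_{(i+1)h}$ for $0\le i<q$.

Two of $v_0,v_h,\dots,v_{qh}$ are equal. Applying a power of $\lambda$ to both gives $v_{ih}=v_{qh}=u'$ for some $i<q$. At stage $ih+1$, the gate of $\tau_1$ then has the same output $o'$ on $u'$ as on $u$. This is a contradiction.

So some occurrence of a parameter $c$ comes back as $c'\ne c$. Define $t(x,y,z)$ as follows.

- Replace that occurrence by $x$.
- Run the chain on $y$, saving all outputs.
- Run the chain on $z$, and run backwards from its result using the outputs saved for $y$.
- Return the value obtained at the chosen occurrence.

If $y=z$, the backward run retraces the forward run, so $t(x,y,y)=x$. Also $t(c,u,u')=c'$, and $z$ occurs once. The chain $t(c,u,\cdot)$ maps $(u,u')$ to $(c,c')$, so $(c,c')\in S$.

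**(2) Transport.** Suppose that a move satisfies $t(c,u,u')=c'$. Let $\tau$ be the translation that feeds input $i$ of a gate $\pi$ and reads output $o$. Let $P$ be the whole output tuple on $c$, taken as a tuple of parameters.

Define $t'(x,y,z)$ in three stages. Apply $\pi^{-1}$ to $P$ with $x$ in position $o$. Replace entry $i$ of the result, say $w$, by $t(w,y,z)$. Apply $\pi^o$. Then $t'(x,y,y)=x$ and $t'(\tau(c),u,u')=\tau(c')$, and $z$ still occurs once.

Do this along a chain from $(c,c')$ to $(\alpha,\beta)$. Finally replace $y,z$ by $\kappa(y),\kappa(z)$, where $\kappa$ maps $(a,b)$ to $(u,u')$. This settles the case of one sink class.

**(3) Arbitrary pairs of $\mu$.** In either kind of algebra, let $\kappa$ map $(a,b)$ to a pair $(a',b')$ of a sink class $S$. Join $\alpha$ to $\beta$ by a path in $S\cup S^{-1}$.

For an edge in $S$, take the move $t$ found above for $(a',b')$ and this edge, and form $t(x,\kappa(y),\kappa(z))$. For an edge in $S^{-1}$, take the move for $(b',a')$ and this edge, and form $t(x,\kappa(z),\kappa(y))$. Compose these moves in their first argument, in the order of the path.

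All chains and paths are found by graph search, and all circuits have polynomial size. □

### Proof of Lemma 3

Suppose that Lemma 2 applies. Let $d$ be the discrete distance and put $J(x,v)=t(x,\rho(x),v)$, where $t(\alpha,\rho(\alpha),\rho(\beta))=\beta$. This gives (i) and (ii). If $(\alpha,\beta)$ lies in a sink class, its image under $\rho$ lies in the same class, which gives (iii).

Otherwise $D$ is reversible and has a clean sink class $S\subseteq\mu$. Let $d$ be the distance in the graph $S\cup S^{-1}$, extended to tuples by summing over positions. By cleanness, a gate and its inverse both map adjacent tuples to adjacent tuples. So gates preserve $d$, and chains do not increase it.

For the empty chain put $J(x,v)=v$. Let $\tau$ be a translation that feeds input $i$ of $\pi$ and reads output $o$. To compute $J_\tau(x,v)$, take the whole output tuple on $x$, put $v$ in position $o$, apply $\pi^{-1}$, and return entry $i$. For a composition put
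$$J_{\rho'\rho}(x,v)=J_\rho\big(x,\,J_{\rho'}(\rho(x),v)\big).$$
By induction, (i) holds and $v$ occurs once.

We claim that, for all $\alpha,\beta$ in one class of $\mu$ and all $v$ in the class of $\rho(\beta)$,
$$d(J_\rho(\alpha,v),\beta)\le d(v,\rho(\beta))+d(\alpha,\beta)-d(\rho(\alpha),\rho(\beta)).\tag{1}$$
For a translation, the output tuples on $\alpha$ and $\beta$ are at distance $d(\alpha,\beta)$. After $v$ is put in position $o$ of the first, their distance is the right side of (1). The inverse gate preserves this distance, and the left side is one of its summands. For a composition, add the inequalities for the two factors.

Taking $v=\rho(\beta)$ gives (ii). If $(\alpha,\beta)$ lies in a sink class, some chain maps $(\rho(\alpha),\rho(\beta))$ back to it. The two pairs then have equal distances, and the right side of (1) is zero. This gives (iii). □

### Proof of Theorem 2

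**(1) Running time.** To perform the test of Algorithm 2, fix $j$, $S$, a pair $p\in S$, an operation with a distinguished argument, and the registers that hold $x$ and the parameters of $\tau$. There are polynomially many choices.

Let $\Omega_i=A_i^{2s}\times A_j^{2s}$ record the registers at coordinates $i$ and $j$. Commands act coordinatewise on these states. Coordinate $j$ determines whether $(x,\tau,p)$ is a step, and if so it determines $p'$. The state at $i$ therefore determines $\sigma_i$. Let $\varphi_i$ be the restriction of $\sigma_i$ to $U_i$ when the conditions at $j$ hold and this restriction is a permutation, and the identity otherwise.

By Lemma 5, on a reachable configuration $\varphi$ is the permutation of the chosen step, or the identity if the choice gives no step. Apply Lemma 6. If all the generators returned lie in $H_S$, so do the permutations of all such steps. Otherwise one of the sequences returned exhibits a map to store.

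Each stored map enlarges a group of order at most $(q!)^k$, and there are at most $kq^2$ groups. Hence the loop runs in polynomial time.

**(2) What the machine reaches.** Consider the final groups. Let $O$ be the least set that contains $g^1$ and is closed under $y\mapsto K(y,u)$, for every attached triple $S,\rho,K$ and every $u\in Z_S$. Let $Y$ consist of the seeds, the values of operations on elements of $O$, and all images of these tuples under seed chains.

Each $H_S$ is finite, so its elements are products of stored maps. Thus any element of $O$ can be computed with two registers, and any element of $Y$ with $s+1$ registers. Any $s$ elements of $Y$ therefore occur together in a reachable configuration. Since the loop has stopped:

> $(**)$ If $x$ and the parameters of $\tau$ lie in $Y$, the permutation of any step $(x,\tau,p)$ of $S$ lies in $H_S$.

**(3) Settled tuples.** Call $x\in B$ *settled* if, for every $j$ and every sink class $S\subseteq\mu_j$, all $S$-pieces of $x$ lie in $Z_S$. Seeds are settled.

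*In the Mal'tsev case, every $x\in Y$ is settled.* Let $p\in S$ have first entry $x_j$, and take a seed $z$ with $z_j=x_j$. The translation $\tau=m(\cdot,x,z)$ fixes $p$ at $j$ and maps $x$ to $z$. By Lemma 5 and $(**)$, the tuples $\rho_p(x)$ and $\rho_p(z)$ lie in the same $H_S$-orbit.

*In the reversible case, if a gate has settled inputs $x^1,\dots,x^r$ and all its outputs lie in $Y$, then these outputs are settled.* Let $x$ be output $o$, and let $p\in S$ have first entry $x_j$. Let $\tau^h(v)$ be component $h$ of the inverse gate, applied to the outputs with $v$ in position $o$. The parameters of $\tau^h$ lie in $Y$, and $\tau^h(x)=x^h$.

The inverse gate is injective at coordinate $j$, so some $\tau^h$ separates $p$. The image pair $p'$ has first entry $x^h_j$. By Lemma 5 and $(**)$, the tuple $\rho_p(x)$ lies in the $H_S$-orbit of $\rho_{p'}(x^h)$, which belongs to $Z_S$.

**(4) Completeness.** Let $G$ be the set of settled elements of $Y$. It contains the seeds. It is closed under seed translations, by (3). In the reversible case this uses the fact that all outputs of the gate concerned are images of the same element under seed translations, and so lie in $Y$.

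Run Algorithm 1 on $x\in G$. Each tuple tested has the form $\rho_p(\gamma(x))$, where $\gamma$ is a seed chain and $p$ has first entry $\gamma(x)_j$. It is an $S$-piece of $\gamma(x)\in G$, so the test succeeds. Thus the algorithm accepts $x$, and $x\in O$.

So $G\subseteq O$. The values of operations on elements of $G$ then lie in $Y$, and are settled by (3). Hence $G$ is closed under the operations, and $G=B$. Algorithm 1 therefore accepts every element of $B$.

**(5) The term.** Seeds are given by circuits in the generators. Each stored map is a unary function, defined by a circuit of polynomial size over the operations, the seeds and the earlier stored maps. Each piece used by Algorithm 1 is obtained from a piece of a seed by a straight-line program in $H_S$. Every line of this program is one more unary definition, and an inverse is obtained as the power $q!-1$ by repeated squaring. Together with the iterations of Algorithm 1, these definitions form a folded term for $b$. □

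### Proof of Theorem 3

**(1) Balanced declarations.** Take a list as in Definition 3, in which each position of $V$ occurs $\ell$ times. The list has $s\ell$ members $T_1,\dots,T_{s\ell}$.

For a finite set $C$, define the *plain relation* on the domain $C^\ell$, whose elements we view as words of $\ell$ digits. It has one tuple for each $z\in C^{s\ell}$. The entry of this tuple at $i\in V$ is $(z_h)_{h:\,i\in T_h}$. Its entries outside $V$ are copies of the entry at a fixed position of $V$. Each mode sees each digit of $z$ exactly once, so the relation obeys the declaration.

In its algebra, each digit of the value of a term is a fixed digit of one argument. For $|C|\ge2$, no such term satisfies both Mal'tsev identities.

**(2) Unbalanced declarations have no clean class.** Let $R$ obey an unbalanced declaration, and discard the positions outside $V$. For any two modes, the map from the values at the first to the values at the second is a gate. These gates make the domain a reversible algebra.

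Let $E$ be a quotient of a subalgebra $D$, and let $R_E$ be the image of $R\cap D^V$. For each mode $I$, the projection $R_E\to E^I$ is surjective because $D$ is a subalgebra. It is injective because $E$ is the quotient by a congruence.

Suppose that $E$ has a clean sink class $S$. Let $F_I$ be the set of $(w,w')\in R_E^2$ that differ in exactly one position of $I$ and form there a pair of $S$. Cleanness gives $F_I\subseteq F_{I'}$ for all modes $I,I'$. So these sets are all equal to one nonempty set $F$.

For $(w,w')\in F$, the set $\{i\in V:w_i\ne w'_i\}$ meets every mode exactly once. Counting in a mode that contains $i$, each $i\in V$ lies in this set for exactly $|S|\,|E|^{s-1}$ members of $F$. The declaration is then balanced, a contradiction.

**(3) The Mal'tsev term.** We maintain a term $u$ with $u(x,y,y)=x$, starting from $u=x$. Call $(a,b)$ *solved* if $u(a,a,b)=b$. To solve $(a,b)$, let $D=\mathrm{Sg}(a,b)$ and fix a maximal chain $\theta_0\supset\dots\supset\theta_h$ of its congruences.

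While $c=u(a,a,b)$ differs from $b$, let $l$ be least with $(c,b)\notin\theta_l$. In $D/\theta_l$, the pair $(c,b)$ lies in the minimal congruence $\theta_{l-1}/\theta_l$. By (2) and Lemma 2, there is a move $t$ with $t(c,c,b)\equiv b$ modulo $\theta_l$. Write each parameter of $t$ as a term in $y,z$ whose value at $(a,b)$ represents it. Replace $u$ by
$$u'(x,y,z)=t\big(u(x,y,z),\,u(y,y,z),\,z\big).$$

The identity of a move holds for all values of its parameters. Hence $u'(x,y,y)=x$. For the same reason a solved $(a',b')$ stays solved, since $u'(a',a',b')=t(b',b',b')=b'$. Finally $u'(a,a,b)\equiv b$ modulo $\theta_l$, so either $(a,b)$ is now solved or $l$ increases.

On a domain of size $q$, everything is solved after at most $q^3$ updates, each of which is one ternary definition. □

### Proof of Theorem 1

**(1) The polynomial cases.** If all declarations are reversible, every operation of the background is a component of a gate between two modes. The algebra is then reversible. If some declaration is unbalanced, add the term of Theorem 3 as an operation. The algebra becomes Mal'tsev, and the generated tuples do not change. In both cases Theorem 2 decides condition (a) of Lemma 1.

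For condition (b), suppose that generated tuples $x,x'$ differ in the last coordinate only. We show that $x$ can be taken from a short list.

- In the Mal'tsev case, compute one generated tuple for each attainable last entry. Let $z$ be the one with the same last entry as $x$. Then $z$ and $m(x',x,z)$ differ in the last coordinate only.
- In the reversible case, choose $x,x'$ so that $x$ has a term of least depth. Suppose that $x$ is an output of a gate on tuples $x^h$ of smaller depth. Take the translations $\tau^h$ from part (3) of the proof of Theorem 2. For some $h$, the tuples $x^h$ and $\tau^h(x')$ differ, and only in the last coordinate. This contradicts the choice of $x$, so $x$ is a generator.

It remains to change the last entry of each listed tuple in every possible way and apply Theorem 2. Lemma 1 turns the folded terms into a folded solution.

**(2) The hard cases.** Subpower membership is PSPACE-hard for unary algebras given in the input [Kozen 77]. It is EXPTIME-hard for some fixed finite algebra [Kozik 08].

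The latter algebra may be assumed to have arities at most two. If its largest arity is $r$, pass to nonempty words of length at most $r$ and an absorbing error element. Take concatenation as a binary operation, and let each old operation act on words of the right length. Undefined cases give the error element. The entries of a generated tuple are all errors or all of one length. In the second case, by induction, the tuple is a concatenation of tuples generated in the old algebra. So membership for words of length one is unchanged.

Now suppose that all declarations are balanced and that one of them, with modes of size $s$, has a position $o\notin V$. Let $C$ be an algebra with arities at most $s$, and regard its operations as $s$-ary. By repeating the lists, we can use the same $\ell$ for all declarations.

On the domain $C^\ell$, take the plain relation of each declaration. For each operation $f$ of $C$, add a copy of the plain relation of the irreversible declaration, changed at $o$. Its entry there is $f$ applied digit by digit to the entries of one fixed mode. This is a $\Delta$-background of size polynomial in that of $C$.

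Encode $c\in C$ by $(c,\dots,c)$, and encode tuples entry by entry. The new relations simulate the operations of $C$ on encoded elements. Conversely, each digit output by an operation of the background is an input digit, or an operation of $C$ applied to input digits. So in any tuple generated from encoded generators, each digit position holds a tuple generated in $C$.

Thus $b$ is generated in $C$ iff its encoding is generated in the background. Take the encoded generators and $b$ as the columns of the positive examples, with the generators forming the only target mode. By Lemma 1, this is a reduction to $\mathrm{FIT}(\Delta)$. It gives PSPACE-hardness for $s\ge1$ and EXPTIME-hardness for $s\ge2$.

Finally, $\mathrm{FIT}(\Delta)$ is always in EXPTIME, since the generated sets in Lemma 1 can be listed. □

## References

[Bancilhon and Spyratos 81] F. Bancilhon and N. Spyratos. Update semantics of relational views. *ACM Transactions on Database Systems*, 6, 1981.

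[Bennett 73] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 17, 1973.

[Berman et al. 93] J. Berman, E. Kiss, P. Pröhle and Á. Szendrei. The set of types of a finitely generated variety. *Discrete Mathematics*, 112, 1993.

[Birget et al. 00] J.-C. Birget, S. Margolis, J. Meakin and P. Weil. PSPACE-complete problems for subgroups of free groups and inverse finite automata. *Theoretical Computer Science*, 242, 2000.

[Brady 22] Z. Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.

[Bulatov and Dalmau 06] A. Bulatov and V. Dalmau. A simple algorithm for Mal'tsev constraints. *SIAM Journal on Computing*, 36, 2006.

[Bulatov et al. 19] A. Bulatov, P. Mayr and Á. Szendrei. The subpower membership problem for finite algebras with cube terms. *Logical Methods in Computer Science*, 15, 2019. arXiv:1803.08019.

[Džeroski et al. 92] S. Džeroski, S. Muggleton and S. Russell. PAC-learnability of determinate logic programs. In *Proceedings of COLT*, 1992.

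[Fioravanti et al. 26] S. Fioravanti, M. Kompatscher and B. Rossi. Clonoids over vector spaces. arXiv:2602.04034.

[Furst et al. 80] M. Furst, J. Hopcroft and E. Luks. Polynomial-time algorithms for permutation groups. In *Proceedings of FOCS*, 1980.

[Hobby and McKenzie 88] D. Hobby and R. McKenzie. *The Structure of Finite Algebras.* American Mathematical Society, 1988.

[Horowitz 13] J. Horowitz. Computational complexity of various Mal'cev conditions. *International Journal of Algebra and Computation*, 23, 2013.

[Kietz 93] J.-U. Kietz. Some lower bounds for the computational complexity of inductive logic programming. In *Proceedings of ECML*, 1993.

[Kompatscher 24] M. Kompatscher. The subpower membership problem of 2-nilpotent algebras. In *Proceedings of STACS*, 2024. arXiv:2309.16549.

[Kozen 77] D. Kozen. Lower bounds for natural proof systems. In *Proceedings of FOCS*, 1977.

[Kozik 08] M. Kozik. A finite set of functions with an EXPTIME-complete composition problem. *Theoretical Computer Science*, 407, 2008.

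[Mayr 12] P. Mayr. The subpower membership problem for Mal'cev algebras. *International Journal of Algebra and Computation*, 22, 2012.

[Muggleton and Feng 92] S. Muggleton and C. Feng. Efficient induction of logic programs. In S. Muggleton, editor, *Inductive Logic Programming.* Academic Press, 1992.

[Rouveirol 92] C. Rouveirol. Extensions of inversion of resolution applied to theory completion. In S. Muggleton, editor, *Inductive Logic Programming.* Academic Press, 1992.

[Shriner 18] J. Shriner. Hardness results for the subpower membership problem. *International Journal of Algebra and Computation*, 28, 2018.

[Sims 70] C. C. Sims. Computational methods in the study of permutation groups. In *Computational Problems in Abstract Algebra.* Pergamon, 1970.

[Wynne 26] P. Wynne. Structure and complexity of 2-nilpotent Mal'cev algebras. arXiv:2608.18917.
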